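# Almost-Sure Control with Vanishing Transition Probabilities via Finite Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study almost-sure parity control of discrete-time stochastic systems with finitely many inputs. The 2½-player game abstraction of Majumdar, Mallik, Schmuck and Soudjani relies on a transition only if its probability is at least some $\varepsilon>0$ on a whole cell. We ask how fast this bound may vanish.

We label abstract transitions with rational exponents. The label $\alpha$ means that the probability is at least a constant times $g(s)^{-\alpha}$, where $g\ge1$ is a function of the state whose expected increase per step is bounded. We determine exactly the cells from which the specification can be enforced almost surely in every system consistent with the labels, and we show that one stationary policy wins from all of them. These cells can be read off an ordinary finite 2½-player parity game with $2k$ additional priorities, where $k$ is a common denominator of the exponents. They are therefore computable in time quasi-polynomial in $k$ and the size of the abstraction.

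The same construction measures the effect of a uniform bound $\varepsilon$. The optimal worst-case expected time to reach a target from outside it is either infinite or $\Theta(\varepsilon^{-\kappa})$ for an integer $\kappa$. We give a symbolic fixpoint for $\kappa$, and show that computing $\kappa$ is polynomial-time equivalent to solving parity games, already for Markov decision processes with known supports.

## 1. Introduction

Finite abstractions are a standard way to control continuous-state stochastic systems against temporal specifications. For almost-sure satisfaction, Majumdar, Mallik, Schmuck and Soudjani (2024) showed that very little needs to be recorded. They partition the state space into cells and keep two sets for each cell and input. The set $\overline F$ contains every cell that may be reached. The set $\underline F$ contains only cells that are reached with probability at least some $\varepsilon>0$ from every point of the current cell. These sets define a finite 2½-player parity game, whose winning strategies refine to almost surely winning policies.

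The number $\varepsilon$ occurs in this definition and nowhere in the algorithm. It cannot simply be omitted: a trajectory may stay in a cell forever if its probability of leaving tends to zero (Majumdar et al., 2020, Ex. 4.3). But the requirement discards every transition whose probability degenerates, however slowly. This happens when an excitation is turned down over time, or when a channel weakens as an agent wanders away. In such cases the method can fail on every finite partition (Ex. 6.1).

We ask two questions. *How fast may $\varepsilon$ vanish? And when it is uniform, how does the time needed to reach a target depend on it?*

A first guess is to keep a transition whenever its lower bounds have a divergent sum over time. This is unsound for two reasons. Progress may need several unlikely transitions in a row. Moreover, under a parity condition the environment can wait in a harmless region until the probabilities have become small.

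Our key observation is that one finite object captures both effects. It is a nested chain of strongly connected sets of cells, which we call a *well*. We obtain the following results.

1. Suppose a transition of integer weight $w$ has probability at least $c\,\varepsilon_t^{w}$ at time $t$, where $\varepsilon_t$ is non-increasing, $\sum_t\varepsilon_t^k=\infty$ and $\sum_t\varepsilon_t^{k+1}<\infty$. The controller wins almost surely against all such probabilities exactly when a memoryless strategy avoids all losing wells of depth $k$ (Thm. 4.3).
2. This condition reduces to an ordinary 2½-player parity game of size polynomial in $k$ and the abstraction (Thm. 4.6).
3. The criterion transfers to controlled Markov processes with state-dependent lower bounds. It contains the soundness theorem of Majumdar et al. (2024), and no larger set of cells can be certified from the same data (Thm. 4.7).
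4. For constant $\varepsilon$, the least depth at which a cell is winning is the exponent of its optimal worst-case hitting time (Thm. 4.8). Deciding whether this exponent is at most a unary $k$ is equivalent to solving parity games (Thm. 4.10), although almost-sure reachability takes polynomial time.

**Related Work.** Interval and robust Markov decision processes (MDPs) refine the pair $(\overline F,\underline F)$ by numerical constraints (Dutreix et al., 2022). Their parity problems are studied by Asadi et al. (2025, 2026) and Bahmani et al. (2026). There the constraints are fixed, so a vanishing lower bound has to be replaced by zero. The open interval Markov chains of Sproston (2018) let probabilities tend to zero, but at an unrestricted rate. Supermartingale certificates (for example, Takisaka et al., 2026) apply to infinite systems directly and require a search for suitable functions. We need one function, independent of the specification, and the remaining problem is finite.

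Divergence conditions on $\sum_t\varepsilon_t^k$ are classical in simulated annealing (Hajek, 1988; Tsitsiklis, 1989). Those results concern an uncontrolled chain whose probabilities are known up to constant factors. Here there is a controller, an adaptive adversary who obeys only lower bounds, and a parity objective. Hitting times under partial adversarial control are studied by Zuckerman (2026) for reversible chains.

Several of our tools have precedents. Wells are analogues of Hajek's cups. Lem. 5.2 adapts the order-balance argument of Connors and Kumar (1989), whose pathwise form is due to Borkar (1992). Lem. 5.5 uses the splitting induction of Kopczyński (2006) and Gimbert and Kelmendi (2014). Their theorems concern time-homogeneous games, and the induction survives here because our lower bounds only decrease. Letting a player choose priorities in place of chance goes back to Chatterjee et al. (2003). Encoding priorities by probabilities of different magnitudes follows Chatterjee and Fijalkow (2011).

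## 2. Stochastic Systems

### 2.1. Preliminaries

We write $[a;b]$ for the integers from $a$ to $b$, and $\mathbb N=\{0,1,\dots\}$. We use Lévy's extension of the Borel–Cantelli lemma (Hall and Heyde, 1980, Ch. 2): if $Z_t\in[0,1]$ is adapted to a filtration $(\mathcal F_t)$, then almost surely

$$\sum_t Z_{t+1}=\infty\iff\sum_t\mathbb E[Z_{t+1}\mid\mathcal F_t]=\infty. \tag{1}$$

### 2.2. Controlled Markov Processes

A *controlled Markov process* (CMP) consists of a Borel state space $\mathcal S$, a finite input set $\mathcal U$ and a stochastic kernel $T(\cdot\mid s,u)$. A *policy* may randomize and depend on the whole history. It is *stationary* if it is a measurable map $\mathcal S\to\mathcal U$.

We measure degeneration by a function that cannot grow quickly.

**Definition 2.1 (Gauge).** A *gauge* is a measurable function $g\colon\mathcal S\to[1,\infty)$ such that, for some $b\ge0$ and all $s,u$,

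$$\int g(s')\,T(ds'\mid s,u)\le g(s)+b.$$

Examples are the constant $1$, the function $t+1$ when the state includes a clock $t$, and $1+|y|^2$ when a coordinate $y$ has centered increments of bounded variance. For the dynamics $s\mapsto s/(1+s)$ on $(0,1]$, the function $1/s$ is a gauge.

### 2.3. Parity Specifications

Let $V$ be a partition of $\mathcal S$ into $n$ nonempty measurable *cells*, and let $Q(s)$ be the cell of $s$. Each cell has a priority $\mathrm{pr}(v)\in[1;\ell]$. A path satisfies the *parity specification* $\varphi$ if the largest priority that it visits infinitely often is even. Other $\omega$-regular specifications reduce to this form by a product with a deterministic parity automaton, and a gauge remains a gauge in the product.

## 3. Problem Definition

**Definition 3.1 (Graded abstraction).** A *graded abstraction* $\mathcal A$ consists of cells, priorities, inputs, nonempty sets $\overline F(v,u)\subseteq V$, and a *weight* $w(v,u,v')\in\mathbb N\cup\{\infty\}$ for each $v'\in\overline F(v,u)$.

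For an integer $k\ge1$, a CMP *conforms* to $(\mathcal A,k)$ if there are a gauge $g$ and a constant $c>0$ such that, for all $v,u$ and $s\in v$, the next cell lies in $\overline F(v,u)$ almost surely, and

$$T(v'\mid s,u)\ge c\,g(s)^{-w(v,u,v')/k}\qquad\text{whenever }w(v,u,v')<\infty. \tag{2}$$

Thus the exponents are arbitrary nonnegative rationals with common denominator $k$. The abstraction of Majumdar et al. (2024) has weight $0$ on $\underline F$ and weight $\infty$ elsewhere. We let the available inputs depend on the cell when convenient. This adds no generality, since inputs can be duplicated.

**Problem 1 (Vanishing Bounds).** Given $(\mathcal A,k)$, find the cells from all of whose states $\varphi$ can be enforced almost surely in every conforming CMP, and find a policy that does so.

We will compare conforming CMPs with a game played on $V$. Fix $0<c\le1/n$ and a *schedule*, that is, a non-increasing sequence $\varepsilon_t\in(0,1]$. In round $t$, the controller's *strategy* $\pi$ chooses an input $u_t$, possibly at random. The *adversary* $\tau$ then chooses a distribution on $\overline F(v_t,u_t)$, from which $v_{t+1}$ is drawn. Both see all previous cells and inputs.

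The adversary is *legal* if it gives every successor $v'$ of finite weight a probability of at least

$$c\,\varepsilon_t^{\,w(v_t,u_t,v')}.$$

The uniform distribution always meets this requirement. We write $P_v^{\pi,\tau}$ and $\mathbb E_v^{\pi,\tau}$ for probability and expectation from $v$.

**Problem 2 (Hitting Times).** Let the schedule be a constant $\varepsilon$, and let $\theta$ be the first time that the play is in a target $B\subseteq V$. Find the order of growth, as $\varepsilon\to0$, of

$$H_\varepsilon(v)=\inf_\pi\ \sup_{\tau\text{ legal}}\ \mathbb E_v^{\pi,\tau}[\theta].$$

## 4. Abstraction-Based Policy Synthesis

We first recall the game for uniform bounds and define wells. We then reduce the avoidance of wells to that game and state the solutions of both problems.

### 4.1. Preliminaries: 2½-Player Parity Games

Given $\underline F\subseteq\overline F$, the game of Majumdar et al. (2024) proceeds as follows. At a cell $v$, Player 0 chooses $u$ and Player 1 chooses $x\in\overline F(v,u)$. The next cell is drawn uniformly from $\underline F(v,u)\cup\{x\}$.

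We use three known facts about finite games.

- Deterministic memoryless strategies suffice for almost-sure winning in 2½-player parity games, and deciding almost-sure winning reduces in polynomial time to solving a two-player parity game (Chatterjee et al., 2003).
- Such a strategy wins almost surely exactly when the MDP left to Player 1 has no reachable end component with odd largest priority (Baier and Katoen, 2008, Ch. 10).
- Two-player parity games can be solved in quasi-polynomial time (Calude et al., 2017).

### 4.2. Wells

A *selector* $\sigma$ assigns an input to each cell. It defines a graph $G_\sigma$ with an edge $v\to v'$ of weight $w(v,\sigma(v),v')$ for each $v'\in\overline F(v,\sigma(v))$. The next definition applies to any finite weighted graph.

**Definition 4.1 (Components and wells).** A *component* is a nonempty set $C$ of vertices such that no edge of weight $0$ leaves $C$, and each vertex of $C$ has a path of positive length inside $C$ to each vertex of $C$.

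A *$k$-well*, or well of depth $k$, is a chain of components $C_0\subseteq\dots\subseteq C_k$ such that every edge of weight $d\le k-i$ that starts in $C_i$ ends in $C_{i+d}$. Its *top* is $C_k$.

A component is *odd* if its largest priority is odd. A well is odd if its top is odd.

Informally, the adversary rests in $C_0$, and transitions of total weight greater than $k$ are needed to push the play out of $C_k$.

**Definition 4.2.** A selector $\sigma$ *certifies* $Y\subseteq V$ *at depth $k$* if no edge of $G_\sigma$ leaves $Y$, and $Y$ contains no odd $k$-well. Let $\mathcal W_k(\mathcal A)$, or just $\mathcal W_k$, be the union of all sets certified at depth $k$ by some selector.

We record four elementary properties.

- **(W1)** The union of two intersecting components is a component.
- **(W2)** The top of a well may be replaced by any larger component.
- **(W3)** Deleting $C_0$ from a $(k+1)$-well leaves a $k$-well with the same top. Hence $\mathcal W_k\subseteq\mathcal W_{k+1}$.
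- **(W4)** $\mathcal W_0$ is the almost-sure winning region of the game of Sec. 4.1, with $\underline F$ the transitions of weight $0$.

Property (W4) holds because the components of $G_\sigma$ are exactly the sets of cells of the end components left to Player 1.

**Theorem 4.3.** *For every $k\in\mathbb N$, a single selector $\sigma$ certifies $\mathcal W_k$ at depth $k$. Suppose the schedule satisfies*

$$\sum_t\varepsilon_t^{k}=\infty,\qquad\sum_t\varepsilon_t^{k+1}<\infty. \tag{3}$$

1. *If $v\in\mathcal W_k$, then $P_v^{\sigma,\tau}(\varphi)=1$ for every legal adversary $\tau$.*
2. *If $v\notin\mathcal W_k$, then some legal adversary $\tau$ satisfies $\sup_\pi P_v^{\pi,\tau}(\varphi)<1$.*

The proof is in Sec. 5 and does not use Sec. 4.3.

### 4.3. Abstract Controller Synthesis

We now express the absence of wells by priorities. Fix $k$. An *announcement* at a vertex $v$ is either $\bot$ or a pair $(i,x)$, where $i\ge0$ and $v\to x$ is an edge of weight $d\in[1;k-i]$. It gives each edge $v\to v'$ a *score*:

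$$\begin{cases}1&\text{if the announcement is }\bot,\\ 2i+2&\text{if it is }(i,x)\text{ and }v'\ne x,\\ 2(i+d)+1&\text{if it is }(i,x)\text{ and }v'=x.\end{cases} \tag{4}$$

The controller thus earns an even score for attempting a transition, and pays a larger odd score when the transition occurs. All scores lie in $[1;2k+1]$.

**Lemma 4.4.** *Consider a finite weighted graph.*

*(a) For any announcements and any $k$-well, there is an $i$ such that the largest score of an edge inside $C_i$ is odd.*

*(b) Suppose a set $M$ contains no $k$-well. Then there are announcements on $M$ with the following property. For every component $D\subseteq M$, the largest score inside $D$ is even, and some vertex of $D$ has this score on all of its outgoing edges inside $D$.*

*Proof.* (a) Let $i$ be the largest index such that some edge inside $C_i$ has score at least $2i+1$. The index $0$ qualifies. Suppose the largest score inside $C_i$ is even, say $2j+2$. Then $j\ge i$, and some $v\in C_i\subseteq C_j$ announces $(j,x)$ for an edge of weight $d\ge1$. This edge lies inside $C_{j+d}$ and has score $2(j+d)+1$. That contradicts the choice of $i$.

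(b) We define families of components $\mathcal C_k\supseteq\dots\supseteq\mathcal C_0$. Let $\mathcal C_k$ contain all components inside $M$. For $i<k$, say that $v$ *leaks at level $i$* if it has an edge $v\to x$ of weight $d\in[1;k-i]$ such that no member of $\mathcal C_{i+d}$ contains both $v$ and $x$. Let $\mathcal C_i$ consist of the members of $\mathcal C_{i+1}$ in which no vertex leaks at level $i$. By (W1), each family is closed under unions of intersecting members.

Suppose a vertex $v_0$ lies in a member of $\mathcal C_0$. Let $C_i$ be the largest member of $\mathcal C_i$ containing $v_0$. These sets are nested. An edge of weight $d\in[1;k-i]$ starting in $C_i$ lies inside a member of $\mathcal C_{i+d}$. That member meets $C_{i+d}$ and so is contained in it. We have found a $k$-well in $M$. Therefore $\mathcal C_0$ is empty.

At each $v\in M$, announce $(i,x)$, where $i$ is the largest level at which $v$ leaks and $x$ is a witness. Announce $\bot$ if there is no such level.

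Given a component $D\subseteq M$, choose $i$ with $D\in\mathcal C_{i+1}\setminus\mathcal C_i$. All levels announced in $D$ are at most $i$, and some $v\in D$ announces level $i$. If an announced edge of level $j$ and weight $d$ lies inside $D$, then $D\notin\mathcal C_{j+d}$, so $j+d\le i$. Hence all scores inside $D$ are at most $2i+2$. Also, the edge announced at $v$ leaves $D$, so every edge from $v$ inside $D$ has score $2i+2$. ∎

To combine scores with the specification, the controller also declares a *ceiling*, which is $0$ or an odd number in $[1;\ell]$. Scores replace the original priorities while the ceiling is unchanged and is not exceeded.

**Definition 4.5.** The abstraction $\mathcal A^k$ has cells $(v,m,r)$, where $v\in V$, $m$ is a ceiling and $r\in[1;\ell+2k]$. The priority of this cell is $r$. An input consists of an input $u$ of $\mathcal A$, a ceiling $p$, and an announcement for the transitions of $(v,u)$. The step is *inner* if $p=m\ge\mathrm{pr}(v)$, and *outer* otherwise.

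For each $v'\in\overline F(v,u)$ there is one transition, of weight $w(v,u,v')$, to $(v',p,r')$. For an inner step, $r'$ is the score (4). For an outer step, $r'=2k+\max\{\mathrm{pr}(v),p\}$.

**Theorem 4.6.** *We have $v\in\mathcal W_k(\mathcal A)$ if and only if $(v,0,1)\in\mathcal W_0(\mathcal A^k)$. The set $\mathcal W_k$ and a selector certifying it can be computed in time quasi-polynomial in $k$ and the size of $\mathcal A$.*

*Proof.* Under any selector of $\mathcal A^k$, the priorities occurring in a component are exactly the values $r'$ of the edges inside it.

*From $\mathcal A$ to $\mathcal A^k$.* Let $\sigma$ certify $\mathcal W_k$. By (W1), the maximal odd components inside $\mathcal W_k$ are disjoint. By (W2), none contains a $k$-well. Define a selector of $\mathcal A^k$ that plays $\sigma(v)$ and behaves as follows.

- If $v$ lies in a maximal odd component $M$, it declares the largest priority of $M$ and uses the announcements of Lem. 4.4(b).
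- Otherwise it declares $0$ and announces $\bot$.

No edge leaves the set of cells over $\mathcal W_k$. Let $D'$ be a component in this set. Its projection $D$ is a component of $G_\sigma$.

If $D$ lies in a maximal odd component, all steps from $D'$ are inner, because each cell of $D'$ has a predecessor in $D'$. The largest priority of $D'$ is then even by Lem. 4.4(b).

Otherwise the largest priority $q$ of $D$ is even. For each maximal odd component $M$ meeting $D$, the strictly larger component $D\cup M$ is not odd. Thus $q$ exceeds every ceiling declared in $D'$. The step from a cell of original priority $q$ is outer, and the largest priority of $D'$ is the even number $2k+q$.

*From $\mathcal A^k$ to $\mathcal A$.* Let $\sigma'$ certify a set $Y'\ni(v,0,1)$ at depth $0$. Consider a component $D'\subseteq Y'$ with an outer step. Its largest priority is $2k+q$, where $q$ is the maximum of the original priorities and declared ceilings at its outer steps. This $q$ is positive and even, so it is an original priority.

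Any inner step of $D'$ can be reached from an outer step through inner steps only, and all these steps declare the same ceiling. Its original priority is therefore at most $q$. Hence the largest original priority of $D'$ is even.

Now suppose $Y'$ contains a $k$-well that is odd for the original priorities. By the preceding argument, all steps from its top are inner. By Lem. 4.4(a), one of its components is odd for the new priorities, a contradiction.

The selector $\sigma'$ is a finite-memory strategy in $\mathcal A$. Take the schedule $\varepsilon_t=(t+1)^{-2/(2k+1)}$, which satisfies (3). By Lem. 5.2 below, applied to $G_{\sigma'}$, this strategy wins almost surely from $v$ against every legal adversary. Thm. 4.3(2) gives $v\in\mathcal W_k$.

*Complexity.* We may assume $\ell\le2n$, so $\mathcal A^k$ has size polynomial in $k$ and $\mathcal A$. Apply (W4) and Sec. 4.1. To obtain a selector, repeatedly delete an input at a cell with several inputs so that $\mathcal W_k$ is unchanged. Thm. 4.3 ensures that this is possible until one input remains at each cell. ∎

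By (W4), any symbolic solver for almost-sure winning in 2½-player parity games can be used on $\mathcal A^k$.

### 4.4. Controller Refinement

The *refinement* of a selector $\sigma$ is the stationary policy $s\mapsto\sigma(Q(s))$. Our main theorem is proved in Sec. 5.

**Theorem 4.7 (Solution of Problem 1).** *Let $\mathcal A$ be a graded abstraction, let $k\ge1$, and let $\sigma$ certify $\mathcal W_k$ at depth $k$.*

1. *In every CMP conforming to $(\mathcal A,k)$, the refinement of $\sigma$ satisfies $\varphi$ almost surely from every state whose cell is in $\mathcal W_k$.*
2. *There is a countable conforming CMP in which every cell outside $\mathcal W_k$ contains a state where the supremum, over all policies, of the probability of $\varphi$ is less than one.*

**Remark.** The theorem is exact relative to the data $(\mathcal A,k)$. A particular CMP may have further winning states.

### 4.5. Expected Hitting Times

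For Problem 2, make the cells of $B$ absorbing and give them priority $2$. Give all other cells priority $1$. A well is then odd exactly when it avoids $B$. Put

$$\kappa(v)=\min\{k\in\mathbb N: v\in\mathcal W_k\},$$

with $\min\emptyset=\infty$. Let $w_{\max}\ge1$ be an integer bounding the finite weights. The next three theorems are proved in the appendix.

**Theorem 4.8 (Solution of Problem 2).** *Let $v\notin B$. If $\kappa(v)=\infty$, then $H_\varepsilon(v)=\infty$ for all $\varepsilon$. Otherwise $\kappa(v)\le n\,w_{\max}$ and*

$$a\,\varepsilon^{-\kappa(v)}\le H_\varepsilon(v)\le a'\,\varepsilon^{-\kappa(v)}\qquad(0<\varepsilon\le1),$$

*where $a,a'>0$ depend only on $\mathcal A$ and $c$. One selector, independent of $v$ and $\varepsilon$, achieves the upper bound.*

The upper bound also holds in any CMP whose transitions between cells obey the same constraints. Indeed, the conditional law of the next cell, given the previous cells, is a legal adversary.

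For a pair $(\overline F,\underline F)$ with a uniform bound, the exponent has a direct symbolic description. Define

$$\begin{aligned}\mathit{Cpre}(X)&=\{v:\exists u.\ \overline F(v,u)\subseteq X\},\\ \mathit{Apre}(Y,X)&=\{v:\exists u.\ \overline F(v,u)\subseteq Y,\ \underline F(v,u)\cap X\ne\emptyset\}.\end{aligned}$$

As usual, $\mu$ and $\nu$ denote least and greatest fixed points.

**Theorem 4.9.** *For the reachability objective, with weight $1$ on $\underline F$ and weight $\infty$ elsewhere,*

$$\mathcal W_k=\mu X_k.\,\nu Y_k.\cdots\mu X_1.\,\nu Y_1.\,\mu X_0.\ \ B\cup\mathit{Cpre}(X_0)\cup\bigcup_{i=1}^k\mathit{Apre}(Y_i,X_i). \tag{5}$$

The usual formula for almost-sure reachability is $\nu Y.\,\mu X.\ B\cup\mathit{Apre}(Y,X)$. In (5) the two fixed points are exchanged, and each factor $1/\varepsilon$ of waiting time adds one such pair. For $k=0$ we recover the attractor of non-stochastic synthesis.

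**Theorem 4.10.** *Deciding whether $\kappa(v)\le k$, with $k$ in unary, is polynomial-time equivalent to deciding the winner of a two-player parity game. Hardness holds even when all weights are $1$.*

When all weights are $1$, the model is an MDP with known supports, whose positive probabilities are chosen adversarially subject to a common lower bound.

## 5. Proof of Theorems 4.3 and 4.7

**Proof outline.** Every process that obeys the lower bounds settles in the top of a well (**Step 1**). Conversely, a late-starting adversary can keep the play in an odd well and visit its largest priority infinitely often (**Step 2**). These facts give a dichotomy when the controller has no choices (**Step 3**), which extends to arbitrary strategies by induction (**Step 4**). We then remove the late start (**Step 5**) and pass to CMPs (**Step 6**).

### Step 1: Every play settles in a well

**Lemma 5.1.** *Let $\emptyset\ne E_0\subseteq\dots\subseteq E_k$ be sets of edges of a finite weighted graph such that:*

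*(i) every edge of $E_i$ lies on a cycle of edges of $E_i$;*

*(ii) if an edge of $E_i$ starts at $v$, then every edge from $v$ of weight $d\le k-i$ belongs to $E_{i+d}$.*

*Let an edge of $E_0$ start at $x_0$, and let $C_i$ be the set reachable from $x_0$ along $E_i$. Then $C_0,\dots,C_k$ is a $k$-well.*

*Proof.* By (i), $C_i$ is strongly connected and each of its vertices starts an edge of $E_i$. By (ii), an edge of weight $d\le k-i$ from $C_i\subseteq C_{i+d}$ ends in $C_{i+d}$. The case $d=0$ shows that $C_i$ is a component. ∎

**Lemma 5.2.** *Let $(v_t)$ be a random path in a finite weighted graph, adapted to $(\mathcal F_t)$. Let $\varepsilon_t\in(0,1]$ be adapted and non-increasing, with $\sum_t\varepsilon_t^k=\infty$ almost surely. Suppose that for some $c>0$, each edge from $v_t$ of finite weight $d$ has conditional probability at least $c\,\varepsilon_t^d$ given $\mathcal F_t$. Then, almost surely, the vertices visited infinitely often form the top of a $k$-well.*

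*Proof.* For an edge $e$ and $i\in[0;k]$, put

$$N_i(e)=\sum_t\varepsilon_t^{k-i}\,\mathbf 1[(v_t,v_{t+1})=e],\qquad E_i=\{e:N_i(e)=\infty\}.$$

These sets increase with $i$, and $E_0$ is almost surely nonempty.

For (i), let $e=(x,y)\in E_i$, and let $R$ be the set reachable from $y$ along $E_i$, including $y$. Suppose $x\notin R$. Between consecutive uses of $e$, the path leaves $R$. Charge each use except the first to such a preceding exit. Since $\varepsilon_t$ is non-increasing,

$$N_i(e)\le1+\sum_{e'\text{ leaving }R}N_i(e'). \tag{6}$$

No edge leaving $R$ is in $E_i$, so the right side is finite. This is a contradiction.

For (ii), let $e$ start at $v$ and have weight $d\le k-i$. Apply (1) to $Z_{t+1}=\varepsilon_t^{k-i-d}\mathbf 1[(v_t,v_{t+1})=e]$. We have

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge c\,\varepsilon_t^{k-i}\,\mathbf 1[v_t=v].$$

The sum of these terms diverges whenever an edge of $E_i$ starts at $v$. On that event, $e\in E_{i+d}$ almost surely.

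Lem. 5.1 now gives a well. Since $E_k$ is the set of edges used infinitely often, its top is the set of vertices visited infinitely often. ∎

### Step 2: Keeping the play in a well

Fix a $k$-well of $G_\sigma$. Define the *height* $h(v)=\min\{i:v\in C_i\}$, with $h=k+1$ outside $C_k$. An edge of weight $d$ raises the height by at most $d$.

At $v\in C_k$, the *holding move with parameter $\varepsilon$* gives each higher successor $v'$ probability $c\,\varepsilon^{h(v')-h(v)}$. It spreads the remaining mass evenly over the other successors. These exist because $C_{h(v)}$ is a component, and each receives at least $c$ because $nc\le1$. Every edge of finite weight $d$ therefore receives at least $c\,\varepsilon^d$.

**Lemma 5.3.** *There is a constant $K$, depending only on $n,c,k$, with the following property. Suppose the play starts in $C_i$, the controller follows $\sigma$, and the adversary uses holding moves with a sequence of parameters at most $\varepsilon$. The probability of leaving $C_k$ before visiting $C_0$ at a positive time is at most $K\varepsilon^{k+1-i}$.*

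*Proof.* Let $q_i$ be the supremum of this probability over starting cells in $C_i$ and parameter sequences. Put $q_{k+1}=1$.

From a cell of height $j\ge1$, follow a simple path inside $C_j$ until it first enters $C_{j-1}$, and repeat. From a cell of height $0$, take an edge inside $C_0$. In either case we obtain a path to $C_0$ of length between $1$ and $n$, along which the height never increases. It is followed with probability at least $c^n$.

Hence the expected number of steps until the play visits $C_0$ or leaves $C_i$ is at most $A=nc^{-n}$. Each of these steps reaches height $j>i$ with probability at most $\varepsilon^{j-i}$. Therefore

$$q_i\le A\sum_{j=i+1}^{k+1}\varepsilon^{j-i}q_j.$$

Downward induction gives $q_i\le(A+1)^{k+1-i}\varepsilon^{k+1-i}$. ∎

From here through Step 5, fix a schedule satisfying (3). In particular, $\varepsilon_t\to0$.

An adversary is *legal from date $t_0$* if it is legal for the schedule $(\varepsilon_{t_0+t})_t$. It is *admissible* if it is legal from some date. The continuation of an admissible adversary after any history is admissible. Since the schedule is non-increasing, a distribution allowed in one round is allowed in all later rounds. Unspecified moves of an adversary will be uniform.

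**Lemma 5.4.** *Let $v$ lie in the top of an odd $k$-well of $G_\sigma$. For every $\delta>0$, some admissible adversary $\tau$ satisfies $P_v^{\sigma,\tau}(\varphi)\le\delta$.*

*Proof.* Given $t_0$, choose disjoint windows of $n$ rounds, beginning at rounds $0=r_1<r_2<\cdots$, such that $\sum_j\varepsilon_{t_0+r_j}\le2\varepsilon_{t_0}$.

In a round $t$ outside the windows, use the holding move with parameter $\varepsilon_{t_0+t}$. Inside a window, use the holding move of the $0$-well $C_k$, with the same parameter. This adversary is legal from date $t_0$.

The first exit from $C_k$ occurs in one of three ways.

- It occurs during window $j$. This has probability at most $n\varepsilon_{t_0+r_j}$.
- It occurs after window $j$, before the next window and the next visit to $C_0$. By Lem. 5.3, this has probability at most $K\varepsilon_{t_0+r_j}$.
- It occurs after a visit to $C_0$ in a round $t$ outside the windows, before the next window and the next such visit. This has probability at most $K\varepsilon_{t_0+t}^{k+1}$.

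The total is at most

$$2(n+K)\,\varepsilon_{t_0}+K\sum_{t\ge t_0}\varepsilon_t^{k+1},$$

which is below $\delta$ for large $t_0$.

In each window beginning in $C_k$, a cell of largest priority in $C_k$ is visited with conditional probability at least $c^n$. By (1), almost every play that stays in $C_k$ visits this priority infinitely often, and so violates $\varphi$. ∎

### Step 3: A dichotomy when there are no choices

Call a cell $v$ *hopeless* if, for every $\delta>0$, some admissible adversary $\tau$ satisfies $\sup_\pi P_v^{\pi,\tau}(\varphi)\le\delta$. We call such a $\tau$ a *$\delta$-adversary* from $v$.

**Lemma 5.5.** *Every graded abstraction has a selector $\sigma$ and a constant $\gamma>0$ such that each cell $v$ is hopeless or satisfies*

$$P_v^{\sigma,\tau}(\varphi)\ge\gamma\qquad\text{for every admissible }\tau. \tag{7}$$

*Proof.* We use induction on the total number of inputs over all cells. First suppose there is only one selector.

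Let $Z$ be the union of the tops of all odd $k$-wells. Call an adversary *relaxed* if it gives probability at least $c$ to every edge of weight $0$. Every admissible adversary is relaxed. Let $\lambda(v)$ be the supremum, over relaxed adversaries, of the probability of reaching $Z$ from $v$.

By Lem. 5.2, against an admissible adversary almost every play avoiding $Z$ satisfies $\varphi$. So (7) holds at all cells with $\lambda(v)<1$, for any positive $\gamma$ bounded by the corresponding numbers $1-\lambda(v)$.

Suppose $\lambda(v)=1$. Choose a relaxed adversary and a horizon $N$ such that $Z$ is reached within $N$ rounds with probability at least $1-\delta$. Mix each of its distributions with the uniform one, giving the latter the share $\varepsilon_{t_0}$. The result is legal from date $t_0$, and the probability of reaching $Z$ within $N$ rounds falls by at most $N\varepsilon_{t_0}$.

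On reaching $Z$, switch to the adversary of Lem. 5.4. For large $t_0$ this is legal from date $t_0$, and $\varphi$ has probability at most $2\delta+N\varepsilon_{t_0}$. Hence $v$ is hopeless. The induction step follows.

### Step 4: Splitting the controller's choices

Partition the inputs at some cell $x$ into nonempty sets $U_1,U_2$. Let $\mathcal A_j$ allow only $U_j$ at $x$. By induction, $\mathcal A_j$ has a selector $\sigma_j$ and a constant $\gamma_j$ as in the lemma. Let $L_j$ be its set of hopeless cells.

After exchanging indices if necessary, either $x\notin L_1$ or $x\in L_1\cap L_2$. In both cases we show that every $v\in L_1$ is hopeless in $\mathcal A$. Then $\sigma_1$ and $\gamma_1$ prove the lemma.

*Case $x\notin L_1$.* Let $\tau$ be a $\delta$-adversary from $v$ in $\mathcal A_1$. Given a strategy $\pi$ in $\mathcal A$, let $\pi'$ follow $\pi$ until the first visit to $x$, and $\sigma_1$ from then on. This is a strategy in $\mathcal A_1$. By (7), it reaches $x$ with probability at most $\delta/\gamma_1$. The two strategies agree until then, so

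$$P_v^{\pi,\tau}(\varphi)\le\delta+\delta/\gamma_1.$$

*Case $x\in L_1\cap L_2$.* Choose $\delta$-adversaries $\tau_j$ from $x$ in $\mathcal A_j$, legal from a common date $t_0$. Cut a play from $x$ into blocks at its visits to $x$. A block has type $j$ if its first input is in $U_j$. Concatenating the blocks of type $j$ gives a finite or infinite play of $\mathcal A_j$, which we call the $j$-th subplay.

During a block of type $j$, let $\tau$ apply $\tau_j$ to the current $j$-th subplay. A subplay is no longer than the full play, so $\tau$ is legal from date $t_0$.

Fix any strategy $\pi$. We claim that, with probability at most $\delta$, the $j$-th subplay is infinite and satisfies $\varphi$.

To see this, draw all random choices independently in advance: an input from $\pi$ for every history of $\mathcal A$, and, for $i=1,2$, a successor from $\tau_i$ for every history and input of $\mathcal A_i$. Each sample is consulted at most once, so the samples generate the correct law.

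Condition on the samples for $\pi$ and $\tau_{3-j}$. The next input of the $j$-th subplay, if there is one, is now a function of that subplay. Extend this function to a deterministic strategy in $\mathcal A_j$. If the subplay is infinite, it is the outcome of this strategy against the samples for $\tau_j$. Those samples are independent of the conditioning, so the claim follows.

If the full play satisfies $\varphi$, its largest recurring priority is also the largest recurring priority of an infinite subplay. Thus $\tau$ is a $2\delta$-adversary from $x$ in $\mathcal A$.

From any $v\in L_1$, use a $\delta$-adversary of $\mathcal A_1$ until the first visit to $x$, and then use $\tau$. This is a $3\delta$-adversary in $\mathcal A$. ∎

### Step 5: Proof of Theorem 4.3

Let $S$ be the set of cells from which some legal adversary achieves $\sup_\pi P^{\pi,\tau}(\varphi)<1$. Fix one such adversary for each cell of $S$, and choose $\eta\in(0,1]$ so that all these suprema are at most $1-\eta$. Put $Y=V\setminus S$.

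By Lem. 5.2, a selector wins almost surely from any set that it certifies at depth $k$. Thus $\mathcal W_k\subseteq Y$, and it remains to find one selector that certifies $Y$.

Call an input $u$ at $v\in Y$ *safe* if $\overline F(v,u)\subseteq Y$. Each $v\in Y$ has a safe input. Otherwise one uniform move reaches $S$ with probability at least $1/n$, which would put $v$ in $S$. Let $\mathcal A^*$ be the restriction to $Y$ and the safe inputs. Apply Lem. 5.5 to it, obtaining $\sigma$, $\gamma$ and the set $L$ of hopeless cells.

Suppose $L\ne\emptyset$. Every safe input at a cell of $L$ has a successor in $L$. Otherwise playing that input and then $\sigma$ would win with probability at least $\gamma$.

Choose $t_0$ such that every cell of $L$ has a $\tfrac12$-adversary in $\mathcal A^*$ that is legal from date $t_0$. Starting at $v\in L$, move uniformly for $t_0$ rounds, and then switch to such an adversary if the play is in $L$. This is legal. Every strategy in $\mathcal A^*$ loses against it with probability at least $\beta=n^{-t_0}/2$.

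Extend this adversary to $\mathcal A$. At the first unsafe input it moves uniformly, and if the next cell is in $S$, it switches to the adversary fixed for that cell. Against any strategy, with probability at least $\beta$, either an unsafe input is played or the play is lost using safe inputs only. After an unsafe input, the conditional probability of losing is at least $\eta/n$. So every strategy loses with probability at least $\beta\eta/n$. This contradicts $v\in Y$.

Therefore (7) holds throughout $Y$. By Lem. 5.4, $Y$ contains no odd $k$-well of $G_\sigma$, and so $\sigma$ certifies $Y$. ∎

### Step 6: Proof of Theorem 4.7

*Part 1.* Let $(s_t)$ be a path under the refined policy. Put

$$G_t=\max_{r\le t}g(s_r),\qquad\varepsilon_t=G_t^{-1/k}.$$

This sequence $\varepsilon_t$ is adapted and non-increasing. By (2), the cells $Q(s_t)$ obey the lower bounds of Lem. 5.2. We must check that $\sum_t1/G_t=\infty$ almost surely.

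For fixed $t\ge1$, the process $g(s_r)+b(t-r)$, $r\in[0;t]$, is a nonnegative supermartingale. The maximal inequality gives, for every $z>0$,

$$P(G_t\ge zt)\le\frac{g(s_0)+bt}{zt}.$$

By Fatou's lemma, $P(G_t/t\to\infty)\le b/z$ for every $z$, so this probability is zero. Since $G_t$ is non-decreasing, convergence of $\sum_t1/G_t$ would imply $G_t/t\to\infty$. The sum therefore diverges almost surely.

By Lem. 5.2, the cells visited infinitely often almost surely form the top of a $k$-well inside $\mathcal W_k$. This well is not odd, so $\varphi$ holds.

*Part 2.* The schedule $\varepsilon_t=(t+1)^{-1/k}$ satisfies (3). Since a history records its initial cell, the adversaries of Thm. 4.3(2) combine into one legal adversary $\tau$.

Define a CMP whose states are the finite histories $v_0u_0\cdots v_t$. Such a state belongs to the cell $v_t$, and the kernel extends it according to $\tau$. The function $g=t+1$ is a gauge, and legality is exactly (2). Policies from the one-cell history $v$ correspond to strategies from $v$ against $\tau$. Thm. 4.3(2) completes the proof. ∎

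## 6. Examples

**Example 6.1 (A fading channel).** An agent moves in $\mathbb R^3$ by $y_{t+1}=y_t+\xi_t$, with independent standard Gaussian increments. Let $g(y)=1+|y|^2$, which is a gauge. At each step a packet is delivered with probability $\tfrac12g(y_t)^{-\alpha}$, using fresh randomness, where $\alpha=d/k>0$.

A counter $j\in[0;m]$ increases on delivery and returns to $0$ on failure. The value $m\ge1$ marks a completed handshake and is always followed by $0$. The specification asks for infinitely many handshakes.

Take the counter values as cells, with priority $2$ at $m$ and $1$ elsewhere. Increments have weight $d$ and resets have weight $0$. Every well has $0\in C_0$, and hence $j\in C_{jd}$ whenever $jd\le k$. If $md\le k$, no well is odd. If $md>k$, the sets $C_i=\{j:jd\le i\}$ form an odd well. Thm. 4.7 thus certifies the specification exactly when

$$m\alpha\le1.$$

This is the true threshold of the system. Suppose $m\alpha>1$, and choose $p\in(1,3/2)$ with $p\le m\alpha$. By the arithmetic–geometric mean inequality, $m$ consecutive deliveries starting at time $t\ge1$ have probability at most

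$$\frac1m\sum_{r=t}^{t+m-1}\mathbb E\,g(y_r)^{-m\alpha}\le\frac1m\sum_{r=t}^{t+m-1}\mathbb E\,|y_r|^{-2p}=O(t^{-p}).$$

These bounds are summable, so almost surely there are only finitely many handshakes.

With uniform lower bounds, no finite partition certifies any state, for any $\alpha>0$. Indeed, Thm. 4.8 with $\kappa=0$ would bound the expected time to a handshake uniformly over the states in $\mathcal W_0$. The process stays in this set almost surely, so if nonempty it contains states $(y,0)$ with $|y|$ arbitrarily large. The expected time from those states is unbounded.

**Example 6.2 (Waiting).** Take cells $x,y,z$ of priorities $2,3,2$, with one input. The edges $x\to x$, $y\to x$ and $z\to z$ have weight $0$. The edge $x\to y$ has weight $\infty$, and $y\to z$ has weight $d$.

If $d=0$, there is no odd component, so all cells are winning. If $d\ge1$, then $C_0=\dots=C_{k-1}=\{x\}$ and $C_k=\{x,y\}$ form an odd well for every $k\ge1$. Every positive exponent, however small, therefore destroys the guarantee.

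**Example 6.3 (A slow winning strategy).** At the initial cell, one input starts a deterministic path of length $m+1$ to the target. The other starts a path of $m$ random steps, each of which may return to the initial cell. All weights are $1$.

The usual almost-sure fixpoint ranks cells by the length of a shortest path to the target, so its strategy chooses the second input. Its worst-case expected time is $\Theta(\varepsilon^{-m})$. Formula (5) gives $\kappa=0$, and the selector of Thm. 4.8 chooses the first input.

## 7. Conclusions

The uniform lower bound in game abstractions can be replaced by polynomial bounds in a gauge. Stationary policies remain sufficient, the criterion is exact for the recorded data, and synthesis remains a finite parity game. The same criterion gives the exact dependence of worst-case hitting times on a uniform bound.

Two questions remain. Our reduction is polynomial in the value of $k$, so it does not give a quasi-polynomial algorithm for exponents written in binary. Also, Thm. 4.8 concerns reachability, and we have not determined optimal response times for general parity specifications.

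## References

- Asadi, A., et al., 2025. Qualitative analysis of ω-regular objectives on robust MDPs. arXiv:2505.04539.
- Asadi, A., Chatterjee, K., Goharshady, E.K., Karrabi, M., Montaseri, A., Shafiee, A., 2026. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968.
- Bahmani, S., Paul, S., Schewe, S., Soudjani, S., Trivedi, A., 2026. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966.
- Baier, C., Katoen, J.-P., 2008. *Principles of Model Checking*. MIT Press.
- Borkar, V.S., 1992. Pathwise recurrence orders and simulated annealing. *J. Appl. Probab.* 29.
- Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F., 2017. Deciding parity games in quasipolynomial time. *STOC*.
- Chatterjee, K., Fijalkow, N., 2011. A reduction from parity games to simple stochastic games. arXiv:1106.1232.
- Chatterjee, K., Jurdziński, M., Henzinger, T.A., 2003. Simple stochastic parity games. *CSL*.
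- Connors, D.P., Kumar, P.R., 1989. Simulated annealing type Markov chains and their order balance equations. *SIAM J. Control Optim.* 27.
- Dutreix, M., Huh, J., Coogan, S., 2022. Abstraction-based synthesis for stochastic systems with omega-regular objectives. *Nonlinear Anal. Hybrid Syst.* 45.
- Emerson, E.A., Jutla, C.S., 1991. Tree automata, mu-calculus and determinacy. *FOCS*.
- Gimbert, H., Kelmendi, E., 2014. Two-player perfect-information shift-invariant submixing stochastic games are half-positional. arXiv:1401.6575.
- Hajek, B., 1988. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.
- Hall, P., Heyde, C.C., 1980. *Martingale Limit Theory and Its Application*. Academic Press.
- Kopczyński, E., 2006. Half-positional determinacy of infinite games. *ICALP*.
- Majumdar, R., Mallik, K., Schmuck, A.-K., Soudjani, S., 2024. Symbolic control for stochastic systems via finite parity games. *Nonlinear Anal. Hybrid Syst.* 51. arXiv:2101.00834.
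- Majumdar, R., Mallik, K., Soudjani, S., 2020. Symbolic controller synthesis for Büchi specifications on stochastic systems. *HSCC*. arXiv:1910.12137.
- Sproston, J., 2018. Qualitative reachability for open interval Markov chains. *Reachability Problems*.
- Takisaka, T., Qing, H., Zhang, L., 2026. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798.
- Tsitsiklis, J.N., 1989. Markov chains with rare transitions and simulated annealing. *Math. Oper. Res.* 14.
- Zuckerman, D., 2026. Markov chain robustness. *ITCS*.

## Appendix: Proof of Statements

### Proof of Theorem 4.8

*Selectors attain $H_\varepsilon$.* Put $H^0=0$ and $H^m=0$ on $B$. Outside $B$, define

$$H^{m+1}(v)=1+\min_u\max_{\mu}\sum_{v'}\mu(v')H^m(v'),$$

where $\mu$ ranges over the finitely many extreme points of the allowed distributions. By backward induction, the adversary can force $\mathbb E_v\min\{\theta,m\}\ge H^m(v)$. The increasing limit therefore satisfies $H^\infty\le H_\varepsilon$.

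This limit solves the same equation, with $0\cdot\infty=0$. A selector attaining its minima guarantees $\mathbb E_v\min\{\theta,m\}\le H^\infty(v)$ for every $m$, again by induction. It therefore attains $H_\varepsilon$.

*Lower bound.* Let $v\notin\mathcal W_k$. Under every selector, an odd $k$-well is reachable from $v$. Uniform moves reach its set $C_0$ with probability at least $n^{-n}$, and they do so before reaching the absorbing set $B$.

From there, use holding moves. By Lem. 5.3, each excursion from $C_0$ leaves the well with probability at most $K\varepsilon^{k+1}$. Hence

$$H_\varepsilon(v)\ge n^{-n}K^{-1}\varepsilon^{-(k+1)}.$$

For $1\le\kappa(v)<\infty$, take $k=\kappa(v)-1$. For $\kappa(v)=0$, use $H_\varepsilon(v)\ge1$.

*Infinite exponent.* Take $k=n\,w_{\max}$. Among the $n+1$ nested nonempty sets $C_0,C_{w_{\max}},\dots,C_k$ of an odd well, two consecutive ones coincide. No edge of finite weight leaves this component. It therefore forms odd wells of every depth, and a legal adversary can keep the play in it forever. So $v\notin\mathcal W_k$ implies both $\kappa(v)=\infty$ and $H_\varepsilon(v)=\infty$.

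*One selector for all depths.* Let $\sigma_j$ certify $\mathcal W_j$ at depth $j$, and put $\sigma(v)=\sigma_{\kappa(v)}(v)$ wherever $\kappa(v)$ is finite. Then $\kappa$ does not increase along edges of $G_\sigma$. On the top of a well inside $\mathcal W_k$, it has a constant value $j\le k$, and there $\sigma=\sigma_j$. By (W3), this well is not odd. Thus $\sigma$ certifies $\mathcal W_k$ at depth $k$ for every $k$.

*Upper bound.* Let $v\in\mathcal W_k$. Suppose $\varepsilon^k\mathbb E_v^{\sigma,\tau}[\theta]$ is unbounded over $\varepsilon$ and legal $\tau$. Then there are parameters $\varepsilon_m$, adversaries $\tau_m$ and finite horizons $t_m$ with

$$\varepsilon_m^k\,\mathbb E_v^{\sigma,\tau_m}\min\{\theta,t_m\}\to\infty.$$

Let $N^m(e)$ be the expected number of uses of an edge $e$ before time $\min\{\theta,t_m\}$. Pass to a subsequence on which each $\varepsilon_m^{k-i}N^m(e)$ converges in $[0,\infty]$. Let $E_i$ contain the edges for which the limit is infinite. These sets increase with $i$, and $E_0\ne\emptyset$.

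Inequality (6) holds for $N^m$ by the same charging argument. Multiplying it by $\varepsilon_m^{k-i}$ gives condition (i) of Lem. 5.1. If $e$ and $e'$ start at the same cell and $e$ has finite weight $d$, then $N^m(e)\ge c\,\varepsilon_m^dN^m(e')$. This gives condition (ii).

The resulting $k$-well consists of cells that are visited before time $\theta$ with positive probability. It lies in $\mathcal W_k\setminus B$, which is a contradiction. ∎

### Proof of Theorem 4.9

A nested fixpoint is the winning region of its evaluation parity game, in which memoryless strategies suffice (Emerson and Jutla, 1991). For (5), Player 0 wins on reaching $B$. At any other cell, Player 0 chooses an input $u$ and one of two options.

- With $\mathit{Cpre}(X_0)$, Player 1 chooses any successor, with priority $1$.
- With $\mathit{Apre}(Y_{i+1},X_{i+1})$, Player 0 names some $x\in\underline F(v,u)$. Player 1 chooses either any successor, with priority $2i+2$, or $x$, with priority $2i+3$.

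Player 1 never gains by moving to $x$ with priority $2i+2$ instead of $2i+3$. After removing this option, a memoryless strategy of Player 0 is a selector together with announcements, and the priorities are the scores (4).

If such a strategy wins from $v$, every reachable component outside $B$ has even largest score, since Player 1 can traverse all its edges repeatedly. By Lem. 4.4(a), no odd $k$-well is reachable, so $v\in\mathcal W_k$.

Conversely, take a selector certifying $\mathcal W_k$, and apply Lem. 4.4(b) to $M=\mathcal W_k\setminus B$. There are no edges of weight $0$, so the cells recurring in a play from $M$ that avoids $B$ form a component in $M$. The lemma shows that the largest recurring score is even. ∎

### Proof of Theorem 4.10

Thm. 4.6 and Sec. 4.1 give the reduction to parity games. For the converse, take a parity game with priorities in $[1;2k]$. We may assume that $k$ is at most the number of vertices, and that every vertex of Player 1 has two successors, possibly equal.

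*Construction.* The target is a single absorbing cell $\top$, and all weights are $1$. Each vertex $x$ is replaced by a gadget with entrance $x_0$ and decision cell $x^*$.

- If $x$ has priority $2i+1$, take cells $x_0,\dots,x_i$. For $j<i$, the successors of $x_j$ are $x_{j+1}$ and $x_0$. The only successor of $x_i$ is $x^*$.
- If $x$ has priority $2i+2$, take cells $x_0,\dots,x_{k-i-1}$. The successors of $x_j$ are $x_{j+1}$ and $x^*$, where $x_{k-i}$ denotes $\top$.
- If $x$ belongs to Player 0, then $x^*$ has one input for each successor $y$, leading to $y_0$.
- If $x$ belongs to Player 1, with successors $y,y'$, take cells $(x,a,b)$ for $a,b\in[0;k]$, with $x^*=(x,0,0)$. The successors of $(x,a,b)$ are $(x,a+1,b)$ and $(x,a,b+1)$. Here $(x,k+1,b)$ denotes $y_0$, and $(x,a,k+1)$ denotes $y'_0$.

The last gadget is a vote in which the first successor to receive $k+1$ votes is taken. The construction has polynomial size, and selectors correspond to memoryless strategies of Player 0. We show that such a strategy wins from $x$ exactly when no odd $k$-well is reachable from $x_0$.

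*Suppose the strategy wins*, and consider a reachable well avoiding $\top$. We first find an index $j$ such that $C_j$ contains a decision cell and meets a gadget of priority at least $2j+1$.

If $C_0$ contains a decision cell, take $j=0$. Otherwise $C_0$ lies in the gadget of a vertex $z$ of odd priority $2j+1$ and contains $z_0$. Then $z_j\in C_j$, so $C_j$ also contains the only successor $z^*$ of $z_j$.

The gadgets met by $C_j$ form a reachable strongly connected subgraph of the parity game under the strategy, and this subgraph contains a cycle. Its largest priority is therefore even, say $2i+2$ with $i\ge j$, at a vertex $y$. The entrance $y_0$ lies in $C_j$. A path of $k-i$ edges leads from it to $\top$, so $\top\in C_{j+k-i}\subseteq C_k$. This is a contradiction.

*Suppose the strategy does not win.* Then there is a reachable simple cycle $\Gamma$ whose largest priority is $2i+1$, at a vertex $z$. Define $h$ on the gadgets of $\Gamma$ as follows, truncating all values at $k+1$.

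- Put $h(z_j)=j$.
- Put $h=i$ at all decision cells, and at the cells $y_j$ of the other vertices $y$ of odd priority.
- Put $h(y_j)=i+j$ when $y$ has even priority.
- At a voting cell, let $h$ be $i$ plus the number of votes against the branch used by $\Gamma$.

Put $h=k+1$ everywhere else.

Every edge raises $h$ by at most one. For an edge into $\top$, this holds because an even priority $2i'+2$ on $\Gamma$ has $i'<i$, so the last cell of its chain has $h\ge k$. An edge completing a vote against $\Gamma$ also starts at a cell with $h\ge k$.

Let $C_j=\{h\le j\}$ for $j\in[0;k]$. For $j<i$, this is the component $\{z_0,\dots,z_j\}$. For $j\ge i$, it consists of a cycle through the gadgets of $\Gamma$ together with detours that leave and rejoin this cycle inside $C_j$. It is again a component. Thus $C_0,\dots,C_k$ is a reachable $k$-well avoiding $\top$. ∎
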